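# Approximate $L_1$ sphere fitting: a SETH lower bound and a matching algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb{R}^\delta$, where $\delta\ge2$ is fixed, the $L_1$ sphere fitting problem asks for a sphere that minimizes the sum of its distances to the points. It is one of the applications of Vigneron's approximation scheme for sums of algebraic functions. We show how far the running time for this problem can be reduced. Assuming the Strong Exponential Time Hypothesis (SETH), no algorithm finds a $(1+\varepsilon)$-approximation in time $O((n+\varepsilon^{-1/2})^{\delta-\eta})$, for any $\eta>0$. We then give a Monte Carlo real-RAM algorithm that runs in time $O((n+\varepsilon^{-\delta/2})^{1+\eta})$ for any $\eta>0$. So if SETH holds for the randomized real RAM, the optimal exponent of $1/\varepsilon$ in a bound of this form is $\delta/2$. In the plane it is 1, whereas the previous near-linear-time scheme had an exponent estimated to lie between 20 and 60.

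## 1 Introduction

A robust way of fitting a sphere to data is to minimize the sum of the errors. Given a set $\Pi$ of $n$ points in $\mathbb{R}^\delta$, we want a sphere $C$ of minimum cost
$$f(C)=\sum_{p\in\Pi}\operatorname{dist}(p,C).$$
This cost is a non-convex function of the center and the radius, and it involves $n$ square roots. We therefore look for a sphere whose cost is at most $1+\varepsilon$ times the optimum.

Har-Peled [10] gave a randomized algorithm with running time $O(n+(\varepsilon^{-1}\log n)^{O(1)})$. In the plane, the exponent of the second term has been estimated to lie between 20 and 60 (see [16]). Vigneron [16] gave a general approximation scheme for sums of non-negative algebraic functions, and applied it to this problem. Up to logarithmic factors, his deterministic time bound is $n^{2\delta+\eta}+(n/\varepsilon)^{\delta+2}$ in general, and $n^{4+\eta}+(n/\varepsilon)^3$ in the plane. Throughout, $\eta$ denotes an arbitrarily small positive constant.

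So one algorithm has a good dependency on $n$, and the other has a moderate dependency on $\varepsilon$. They leave open how small the exponent of $1/\varepsilon$ can be when the dependency on $n$ is almost linear. We are not aware of any published lower bound on this exponent.

### 1.1 Our results and comparison with previous work

In Section 3, we prove that, under SETH, no $(1+\varepsilon)$-approximation algorithm runs in time $O((n+\varepsilon^{-1/2})^{\delta-\eta})$, for any fixed $\delta\ge2$. The hard instances consist of distinct, unweighted points with $O(\log n)$-bit coordinates. In particular, the time bound $O(n^{\delta-\eta}+\varepsilon^{-\delta/2+\eta})$ is excluded, and any bound of the form $O(n^{\alpha}\varepsilon^{-\alpha'})$ must have $\alpha+2\alpha'\ge\delta$.

The main step is to construct about $\varepsilon^{-1/2}$ points whose cost is almost constant over a $\delta$-dimensional family of spheres. We balance the concave cost of pairs of points that straddle the sphere against the convex cost of points spread along segments that cross it. Small changes in the spacing along the segments then encode a formula with about $\varepsilon^{-\delta/2}$ assignments. We represent assignments by residues. This idea goes back to Stockmeyer and Meyer [15], and Chen [7] used Chinese remaindering for fine-grained geometric lower bounds.

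In Sections 4 and 5, we give a Monte Carlo real-RAM algorithm with running time $O((n+\varepsilon^{-\delta/2})^{1+\eta})$, which shows that the exponent $\delta/2$ cannot be raised. Unlike Vigneron's algorithm, it is randomized, and unlike Har-Peled's, it is not exactly linear in $n$. Its hidden constants are very large.

The algorithm writes the cost as a difference of convex functions of $\delta+1$ variables. Approximating a convex function everywhere can take $\varepsilon^{-(\delta+1)/2}$ pieces [8]. We show that about $\varepsilon^{-\delta/2}$ pieces cover the places where the radius is nearly optimal for the center. The proof adapts the theory of Macbeath regions and cap coverings [3]. Counting such regions through the Mahler volume, and arranging them in a hierarchy, are ideas of Arya, da Fonseca, and Mount [1, 2]. We also use Minty's change of variables [13]. To avoid evaluating $n$ terms in each piece, we thin out the sum at each level of the hierarchy by stratified sampling, in the spirit of Bourgain and Lindenstrauss's approximation of zonoids [6].

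## 2 Preliminary

The dimension $\delta\ge2$ is a constant. We regard points and hyperplanes as degenerate spheres, so that the minimum cost $f^*$ is attained. The lower bound holds whether or not they are allowed. We write $\|\cdot\|$ for the Euclidean norm.

### 2.1 Satisfiability

We use the randomized form of SETH [11]: for every $\theta>0$, there is a $k$ such that no bounded-error algorithm decides the satisfiability of $k$-CNF formulas with $\nu$ variables in time $O(2^{(1-\theta)\nu})$.

**Theorem 1 ([12])** *For every $k$ and $\theta>0$, there is a constant $\Delta$ with the following property. In time $2^{\theta\nu}\nu^{O(1)}$, a $k$-CNF formula with $\nu$ variables can be written as a disjunction of at most $2^{\theta\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

The usual statement bounds the number of clauses by $O(\nu)$. The form above follows by branching on the few variables that occur too often.

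### 2.2 Arrangements and convex bodies

A semialgebraic set has *constant description complexity* if it is defined by a bounded number of polynomials of bounded degree. By quantifier elimination, this property is preserved by first-order formulas of bounded size [4].

**Theorem 2 ([4])** *Given $s$ semialgebraic subsets of $\mathbb{R}^\delta$ of constant description complexity, the points of $\mathbb{R}^\delta$ have $O(s^\delta)$ different patterns of membership in these sets.*

A *box* is a non-degenerate parallelepiped. We write $|K|$ for the volume of a convex body $K$, and $K^\circ$ for its polar.

**Lemma 3** *Let $K\subset\mathbb{R}^d$ be a convex body with the origin in its interior, where $d$ is constant. Then $|K\cap-K|\cdot|K^\circ|=\Omega(1)$. If $K=-K$, there is a box $P$ centered at the origin with $P\subset K\subset dP$.*

**Proof:** The polar of $K\cap-K$ lies in $K^\circ-K^\circ$, which has volume $O(|K^\circ|)$ by the Rogers–Shephard inequality. So the first claim follows from Mahler's lower bound on the volume product (see [14] for both). For the second, take $v_1,\dots,v_d\in K$ with maximum determinant, and let $P=\frac1d\sum_j[-v_j,v_j]$. $\square$

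The next lemma applies a procedure of Betke and Henk [5] to a zonotope.

**Lemma 4** *Given affine functions $L_1,\dots,L_n$ on $\mathbb{R}^\delta$, we can compute in $O(n)$ time a function $\bar L$, which is the maximum of the absolute values of at most $\delta+1$ affine functions, such that $\bar L\le\sum_i|L_i|\le C_0\bar L$. The constant $C_0$ depends only on $\delta$.*

**Proof:** Let $v_i$ be the coefficient vector of $L_i$, and let $Z=\sum_i[-v_i,v_i]$. We work in the span of $Z$. For $j=1,2,\dots$, choose $u_j\ne0$ orthogonal to $b_1,\dots,b_{j-1}$, and set $b_j=\sum_i\operatorname{sign}(u_j\cdot v_i)v_i$. This point maximizes $|u_j\cdot v|$ over $v\in Z$. The $b_j$ form a basis. Computing coordinates from the last to the first shows that every point of $Z$ has coordinates of absolute value at most $2^\delta$ in this basis. Since $\sum_i|L_i(w)|=\max_{v\in Z}v\cdot(w,1)$, we can take $\bar L(w)=\max_j|b_j\cdot(w,1)|$. $\square$

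### 2.3 Models of computation

Our algorithm runs on a real RAM that can draw uniform numbers from $[0,1]$. As in [16], finding a point in a semialgebraic set of constant description complexity takes constant time. The coefficients may be any previously computed numbers, so square roots are available.

Our reduction uses only bit operations. It turns a fast fitting algorithm into a fast satisfiability algorithm in the same model. Thus the lower bound holds for the word RAM under the usual SETH, and for the real RAM if SETH is assumed for that model.

## 3 The lower bound

In this section, we prove the following.

**Theorem 5** *Let $\delta\ge2$ and $\eta>0$. Assuming SETH, no bounded-error algorithm, given $\varepsilon\in(0,1)$ and $n$ points in $\mathbb{R}^\delta$, finds a sphere of cost at most $(1+\varepsilon)f^*$ in time $O((n+\varepsilon^{-1/2})^{\delta-\eta})$. This holds even for distinct points with rational coordinates of $O(\log n)$ bits.*

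Consider a $k$-CNF formula with $\nu$ variables, each occurring in at most $\Delta$ clauses. Let $\iota>0$ be a constant to be specified later, and let $\ell=\lceil\iota\nu\rceil$. We assume that $\nu$ is large. Hidden constants may depend on $\delta,k,\Delta$ and $\iota$.

### 3.1 Encoding a formula by functions of linear forms

A *test* is a pair $(a,A)$, where $a$ is a nonzero vector of $\delta$ non-negative integers and $A\subset\mathbb{Z}$. A vector $X\in\mathbb{Z}^\delta$ *passes* it if $a\cdot X\in A$.

**Lemma 6** *There are integers $N=O(2^{\nu/\delta+k\Delta\ell})$ and $H=O(2^{k\ell})$, and $T=O(1)$ tests with $\|a\|_1\le H$, with the following properties. If the formula is satisfiable, some $X\in\{0,\dots,N-1\}^\delta$ passes all the tests. Any $X\in\mathbb{Z}^\delta$ that passes all the tests yields a satisfying assignment. The vectors $a$, membership in the sets $A$, and this assignment can be computed in polynomial time.*

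**Proof:** Color the variables greedily with $k\Delta$ colors, so that the variables of each clause have distinct colors. Cut each color class into *rows* of $\delta\ell$ variables, the last row being possibly shorter. There are at most $\nu/(\delta\ell)+k\Delta=O(1)$ rows. Cut row $r$ into blocks $(r,1),\dots,(r,\delta)$ of at most $\ell$ variables each.

Let $q_r$ be the smallest power of the $r$th prime that is at least $2^\ell$, and let $N=\prod_rq_r$. A vector $X$ assigns to block $(r,j)$ the low-order bits of $X_j\bmod q_r$. By the Chinese remainder theorem, every assignment arises from some $X\in\{0,\dots,N-1\}^\delta$.

The *type* of a clause is the set of blocks $(r_i,j_i)$ that contain its variables. There are $O(1)$ types, and within a type the rows $r_i$ are distinct. For each type, let
$$q=\prod_iq_{r_i},\qquad a=\sum_i(q/q_{r_i})\,e_{j_i}.$$
Then $a\cdot X\equiv(q/q_{r_i})X_{j_i}\pmod{q_{r_i}}$, so $a\cdot X$ determines the values of all these blocks. Let $A$ be the set of integers for which these values satisfy every clause of the type. Finally, we add the tests $(e_j,\mathbb{Z})$ for $1\le j\le\delta$. $\square$

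We now set
$$\lambda=2^{-\ell},\quad h=\frac1{2\delta N},\quad \beta=\frac{h}{4H^2},\quad M=\frac1{\lambda\beta},\quad S=12\delta^2,$$
and we fix a constant integer $K$ with $\lambda^K\le\lambda\beta^2$. Note that $M$ is an integer.

The *direction* of a test $(a,A)$ is $u=a/\|a\|$. Its *marks* are the numbers $hj/\|a\|$ with $j\in A$ that lie in $[-S,S]$. They are at least $4\beta$ apart. We associate with the test the function
$$\chi(s)=-\beta^2\sum_{\text{marks }m}\max\bigl(0,\,1-(s-m)^2/\beta^2\bigr)^2 .$$
It is $C^1$ and piecewise polynomial, with $-\beta^2\le\chi\le0$ and $|\chi''|\le8$. Let $\mathcal{R}(x)$ be the sum of $\chi(u\cdot x)$ over all the tests. It has two properties.

**(R1)** If the formula is satisfiable, then $\mathcal{R}(x)=-T\beta^2$ for some $x$ with $\|x\|\le1/2$. It suffices to take $x=hX$, with $X$ as in Lemma 6.

**(R2)** If $\mathcal{R}(x)<-(T-1)\beta^2$, then the integer vector $X$ nearest to $x/h$ passes all the tests. Indeed, for every test, $u\cdot x$ is within $\beta$ of a mark, so $a\cdot x/h$ is within $1/(4H)$ of some $j\in A$. The tests $(e_j,\mathbb{Z})$ give $\|X-x/h\|_\infty\le1/(4H^2)$. Hence $|a\cdot X-j|\le1/(2H)<1$.

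### 3.2 Flattening the cost

Let $c_0=(1,\dots,1)$. For $\|x\|\le S$, let $C_x$ be the sphere with center $c=c_0+\lambda x$ that passes through the origin. We construct a mass distribution for which the suitably scaled cost of $C_x$ is almost a constant plus $\mathcal{R}(x)$. All estimates below are uniform over $\|x\|\le S$. A polynomial is *tame* if its coefficients are $O(1)$.

**Walls.** For each of the $2\delta$ vectors $v=\pm e_j$, we take two *wall points* $w_v^\pm=c_0+(\sqrt\delta\pm\lambda)v$. Let
$$W(x)=\lambda^{-3}\sum_v\bigl(\|w_v^+-c\|-\|w_v^--c\|\bigr).$$
If $x_\perp$ is the component of $x$ orthogonal to $v$, the summand equals $2\lambda-\lambda^3\|x_\perp\|^2/\delta+O(\lambda^4)$. Continuing the Taylor expansion to order $K+2$, we obtain
$$W(x)=4\delta\lambda^{-2}-\tfrac{2(\delta-1)}{\delta}\|x\|^2+\lambda P(x)+O(\lambda^K),\tag{1}$$
where $P$ is tame and has degree at most $K+2$.

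**Segments.** Let $u$ be a unit vector such that $u\cdot c_0$ is at least a positive constant. The test directions qualify, since they satisfy $u\cdot c_0\ge1$. Consider the segment of points
$$p_u(s)=2(u\cdot c_0+\lambda s)\,u,\qquad -2S\le s\le2S.$$
For $p=p_u(s)$, we have $\|p-c\|^2-\|c\|^2=4\lambda(u\cdot c_0+\lambda s)(s-u\cdot x)$. Dividing by $\|p-c\|+\|c\|$ gives
$$\lambda^{-1}\operatorname{dist}(p_u(s),C_x)=\kappa_u\,|s-u\cdot x|\;V_u(\lambda s,\lambda x),\tag{2}$$
where $\kappa_u=2u\cdot c_0/\sqrt\delta$ and $V_u(0,0)=1$. The function $V_u$ is smooth in a fixed neighborhood of the origin, where its derivatives of each fixed order are $O(1)$.

For a density $\rho$ on $[-2S,2S]$, possibly signed, let $I_u[\rho](x)$ be the integral of (2) against $\rho$. Let
$$J_u[\rho](x)=\kappa_u\int\rho(s)\,|s-u\cdot x|\,ds.$$
We call $\rho$ *simple of degree $j$* if it is a tame polynomial of degree at most $j$ on $[-S,S]$, and a bounded constant on each of the two remaining intervals. In this case, $\int\rho(s)s^i|s-z|\,ds$ is a tame polynomial in $z\in[-S,S]$ of degree at most $i+j+2$. Expanding $V_u$ to order $K-1$ therefore gives
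$$I_u[\rho](x)=J_u[\rho](x)+\lambda P(x)+O(\lambda^K),\tag{3}$$
where $P$ is tame and has degree at most $j+K+1$.

**Lemma 7** *There are a positive integer $m_0=O(1)$, a number $F_0=4\delta m_0\lambda^{-2}+O(1)$, and $O(1)$ segments with densities $\rho_u$, such that $1\le\rho_u=O(1)$, each $M\int\rho_u$ is an integer, and*
$$m_0W(x)+\sum_uI_u[\rho_u](x)=F_0+\mathcal{R}(x)+O(\lambda\beta^2)\qquad\text{for }\|x\|\le S.\tag{4}$$

**Proof:** We use one segment for each test, and one for each vector of a fixed list $U$. This list is a finite union of orthonormal bases, all of whose vectors satisfy $u\cdot c_0>0$. We choose it so that the powers $(u\cdot x)^j$, $u\in U$, span the forms of degree $j$ for every $j\le K(K+2)$. This is possible, even with rational vectors, because the $j$th powers of linear forms span the forms of degree $j$, and the rational orthonormal bases with no vector orthogonal to $c_0$ are dense. We build the densities in three steps.

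*Step 1: the quadratic term.* We give each test segment the constant density $3\delta$. A constant density $\rho$ has $J_u[\rho](x)=\kappa_u\rho\,((u\cdot x)^2+4S^2)$. So we look for constants $\rho_u$, $u\in U$, such that
$$\sum_{u\in U}\kappa_u\rho_u(u\cdot x)^2=m_0\tfrac{2(\delta-1)}\delta\|x\|^2-3\delta\sum_{\text{tests}}\kappa_u(u\cdot x)^2.$$
The sum $\sum_{u\in U}(u\cdot x)^2$ is a positive multiple of $\|x\|^2$, and the last sum above is a combination of the same squares with bounded coefficients. Hence, for a large enough constant $m_0$, there is a solution with $3\le\rho_u=O(1)$. We round each $\rho_u$ to a multiple of $1/M$, which changes it by at most $\lambda$. Now every $M\int\rho_u$ is an integer. By (1) and (3), the left side of (4) has the form
$$4\delta m_0\lambda^{-2}+\gamma_i+\lambda^iP_i(x)+O(\lambda^K)\tag{5}$$
with $i=1$, where $\gamma_i=O(1)$ does not depend on $x$, and $P_i$ is tame of degree at most $i(K+2)$.

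*Step 2: the higher terms.* Suppose that (5) holds for some $i<K$. Write $-P_i(x)=\sum_{u\in U}\pi_u(u\cdot x)$, where the $\pi_u$ are tame univariate polynomials of degree at most $i(K+2)$. Let $\sigma_u$ be the simple density that equals $\pi_u''/(2\kappa_u)$ on $[-S,S]$, has mass $\pi_u'(-S)/(2\kappa_u)$ on the left interval, and has mass $-\pi_u'(S)/(2\kappa_u)$ on the right interval. Its total mass is zero. Differentiating shows that $J_u[\sigma_u](x)-\pi_u(u\cdot x)$ is constant.

We add $\lambda^i\sigma_u$ to $\rho_u$. By (3), the form (5) now holds with $i+1$. When we reach $i=K$, the left side of (4) is $F_0+O(\lambda^K)$. The densities have changed by $O(\lambda)$, and their total masses have not changed.

*Step 3: the tests.* We add $\chi''/(2\kappa_u)$ to the density of each test segment. This has total mass zero and absolute value at most $2\sqrt\delta$, so the density remains at least 1. The second derivative of $s\mapsto|s-u\cdot x|\,V_u(\lambda s,\lambda x)$ consists of a point mass $2+O(\lambda)$ at $u\cdot x$ and a function that is $O(\lambda)$. As $\chi$ vanishes near $\pm2S$, two integrations by parts give
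$$I_u[\chi''/(2\kappa_u)](x)=\chi(u\cdot x)+O(\lambda\beta^2).$$
Summing over the tests proves (4). $\square$

### 3.3 The point set

We cut the parameter interval of each segment into intervals of mass $1/M$, and we place one point at the center of mass of each. These intervals have length at most $1/M$. The function (2) is $O(1)$-Lipschitz in $s$, and has a bounded second derivative except at $s=u\cdot x$. So replacing an interval by its center of mass changes the integral by $O(M^{-3})$, except for the interval containing $u\cdot x$, where the change is $O(M^{-2})$. It follows that
$$\frac1{\lambda M}\sum_{\text{segment points }p}\operatorname{dist}(p,C_x)=\sum_uI_u[\rho_u](x)+O(M^{-2}).\tag{6}$$

The multiset $\Pi$ consists of the segment points, one copy of the origin for each segment point, and $m_0M\lambda^{-2}$ copies of each wall point. Its size is $n=\Theta(M\lambda^{-2})$. We write $\bar f=f/(\lambda M)$.

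**Lemma 8** *If $\|x\|\le1/2$, then $\bar f(C_x)=F_0+\mathcal{R}(x)+O(\lambda\beta^2)$. Conversely, any sphere $C$ with $\bar f(C)\le F_0+1$ has a center $c_0+\lambda x$ with $\|x\|\le S$, and satisfies $\bar f(C)\ge F_0+\mathcal{R}(x)-O(\lambda\beta^2)$.*

**Proof:** Let $C$ be any sphere with center $c=c_0+\lambda x$, where $\|x\|\le S$. The triangle inequality gives
$$\operatorname{dist}(p,C)+\operatorname{dist}(0,C)\ge\operatorname{dist}(p,C_x),$$
$$\operatorname{dist}(w_v^+,C)+\operatorname{dist}(w_v^-,C)\ge\|w_v^+-c\|-\|w_v^--c\|.$$
Both are equalities when $C=C_x$ and $\|x\|\le1/2$, because $C_x$ then passes between $w_v^-$ and $w_v^+$. Together with (4) and (6), this proves both estimates.

It remains to locate the center when $\bar f(C)\le F_0+1\le5\delta m_0\lambda^{-2}$. Each wall point is then within $5\delta\lambda$ of $C$, so each point $c_0\pm\sqrt\delta\,e_j$ is within $6\delta\lambda$ of $C$. As $\lambda$ is small, $C$ is not a hyperplane. Let its center be $c_0+w$. Then
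$$12\delta\lambda\ge\Bigl|\,\|\sqrt\delta e_j-w\|-\|\sqrt\delta e_j+w\|\,\Bigr|\ge\frac{2\sqrt\delta\,|w_j|}{\sqrt\delta+\|w\|}.$$
Thus $\|w\|\le6\delta\lambda(\sqrt\delta+\|w\|)$, which implies $\|w\|\le S\lambda$. $\square$

**Proof of Theorem 5.** Suppose that such an algorithm exists. We may assume that $\eta<1$.

We move each point of $\Pi$ by at most $\lambda^4\beta^2$, so that the points become distinct and have rational coordinates of $O(\nu)=O(\log n)$ bits. This changes $\bar f(C)$ by $O(\lambda\beta^2)$ for every $C$. The resulting set can be computed in time $n\nu^{O(1)}$. Indeed, the densities are piecewise polynomials of bounded degree with $O(n)$ pieces. Each coefficient comes from $O(1)$ arithmetic operations and square roots, and since $\rho_u\ge1$, the cut points can be approximated by binary search.

We run the algorithm with $\varepsilon=\lambda^3\beta^2$, so that $\varepsilon F_0=O(\lambda\beta^2)$. Assume that the formula is satisfiable and the algorithm succeeds. By (R1) and Lemma 8, it returns a sphere $C$ with $\bar f(C)\le F_0-T\beta^2+O(\lambda\beta^2)$. By Lemma 8 again, its center $c_0+\lambda x$ satisfies
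$$\mathcal{R}(x)\le-T\beta^2+O(\lambda\beta^2)<-(T-1)\beta^2.$$
So (R2) gives a satisfying assignment. We accept only after checking this assignment, so we never accept an unsatisfiable formula.

Finally,
$$n+\varepsilon^{-1/2}=O(\lambda^{-3}NH^2)=O\bigl(2^{\nu/\delta+(k\Delta+2k+3)\ell}\bigr).$$
Given an arbitrary $k$-CNF formula, we apply Theorem 1 with $\theta=\eta/(4\delta)$. We then choose $\iota$ so that $\delta(k\Delta+2k+3)\iota\le\eta/(4\delta)$. The total time is $2^{(1-\eta/(2\delta))\nu}\nu^{O(1)}$. The saving in the exponent does not depend on $k$, which contradicts SETH. $\square$

## 4 Optimizing with a sum of convex functions

In this section, we give the general tool behind our algorithm. Let $d=\delta+1$ and $Q_s=[-s,s]^d$. We write the points of $\mathbb{R}^d$ as $(x,t)$ with $x\in\mathbb{R}^\delta$, and we call the $t$-direction *vertical*.

A *term* is a function $\max(\alpha,\alpha')$, where $\alpha$ and $\alpha'$ are polynomials of bounded degree that are convex on $Q_6$. A *$\delta$-parameter family* of terms is a map from $\mathbb{R}^\delta$ to the coefficients of $(\alpha,\alpha')$ whose graph is semialgebraic of constant description complexity.

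For a box $B$ with center $z$, we write $sB$ for $B$ scaled by $s$ about $z$. For a convex function $G$, let $\operatorname{bend}(G,B)$ be the average of $G$ over the vertices of $6B$, minus $G(z)$. It is linear in $G$, and it vanishes when $G$ is affine. If the affine function $\ell$ supports $G$ at $z$, then
$$0\le G-\ell\le2^d\operatorname{bend}(G,B)\quad\text{on }6B,\tag{7}$$
because $G-\ell$ is non-negative and attains its maximum at a vertex.

**Theorem 9** *Let $\delta\ge2$, $\eta>0$ and $\varepsilon\in(0,1/2)$. Let $\Phi$ be a sum of $n$ terms from a $\delta$-parameter family, with $\operatorname{bend}(\Phi,Q_1)=O(1)$. In time $O(n\log(n/\varepsilon)+\varepsilon^{-\delta/2-\eta})$, we can compute a set $Z\subset Q_3$ of $O(\varepsilon^{-\delta/2-\eta})$ points, and an estimate of $\Phi$ at each of them, such that the following holds with probability at least $1/2$.*

*(a) Every estimate has error at most $\varepsilon$.*

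*(b) Let $z^*=(x^*,t^*)\in Q_1$ satisfy $\Phi(z^*)\le\Phi(x^*,t)+\varepsilon$ for all $|t|\le3$, and let $\Psi$ be convex on $Q_3$. Then some $z\in Z$ satisfies $\Phi(z)-\Psi(z)\le\Phi(z^*)-\Psi(z^*)+O(\varepsilon)$.*

The proof uses a covering lemma (Section 4.1) and a sampling lemma (Section 4.2).

### 4.1 Covering the near-minima along a direction

**Lemma 10** *Let $G:\mathbb{R}^d\to\mathbb{R}$ be convex, and assume that $G-\ell$ is $b$-Lipschitz for some affine function $\ell$ and some $b\ge2$. Let $e$ be a unit vector, and let*
$$\Gamma=\{z\in Q_1\mid G(z+se)\ge G(z)-4\text{ for all }|s|\le1\}.$$
*Then $\Gamma$ can be covered by $O(b^{\delta/2}\log b)$ boxes $B$ with $6B\subset Q_3$ and $\operatorname{bend}(G,B)\le1/2$. The hidden constant depends only on $\delta$.*

**Proof:** Let $H(z)=G(z)+\|z\|^2$, and let
$$E(z)=\{v\mid H(z+v)+H(z-v)-2H(z)\le1\}.$$
This is a symmetric convex body contained in the unit ball.

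*The cover.* We first show that
$$w\in z+\tfrac12E(z)\quad\text{implies}\quad E(z)\subset4E(w).\tag{8}$$
On $z+E(z)$, the function $H$ exceeds a supporting affine function at $z$ by at most 1. So for $v\in\frac12E(z)$, we have $H(w+v)+H(w-v)-2H(w)\le2$. By convexity, $v/2\in E(w)$.

Let $\kappa=1/(102d)$. Take a maximal family of points $z_j\in\Gamma$ such that the sets $z_j+\kappa E(z_j)$ are disjoint. For any $z\in\Gamma$, the set $z+\kappa E(z)$ meets one of them, at some point $w$. By (8), both $E(z)$ and $E(z_j)$ lie in $4E(w)$. In particular, $z_j\in w+\frac12E(w)$, and so $E(w)\subset4E(z_j)$. Hence $E(z)\subset16E(z_j)$, and $z\in z_j+17\kappa E(z_j)$.

By Lemma 3, there is a box $P_j$ with $P_j\subset E(z_j)\subset dP_j$. The boxes $B_j=z_j+\frac16P_j$ cover $\Gamma$. They satisfy $6B_j\subset Q_2$ and $\operatorname{bend}(G,B_j)\le\operatorname{bend}(H,B_j)\le1/2$.

*Disjoint sets in $\mathbb{R}^{2d}$.* To count the boxes, let $D_j$ be the set of vectors $\omega$ such that
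$$H(w')\ge H(z_j)+\omega\cdot(w'-z_j)-1\quad\text{for all }w'.$$
Let $\omega_j$ be a subgradient of $H$ at $z_j$, and let $K_j=\{v\mid H(z_j+v)-H(z_j)-\omega_j\cdot v\le1\}$. By convexity, $\omega_j+K_j^\circ\subset D_j$ and $\frac12(K_j\cap-K_j)\subset E(z_j)$. So by Lemma 3, each of the disjoint sets $(z_j+\kappa E(z_j))\times D_j$ has volume $\Omega(1)$. It suffices to show that their union $\mathcal{U}$ has volume $O(b^{\delta/2}\log b)$.

Let $(w,\omega)\in\mathcal{U}$, with $w=z_j+v$. Then $w\in Q_2$, and $\|\omega-\nabla\ell\|=O(b)$. We also have
$$H(w)\le2H(z_j)+1-H(z_j-v)\le H(z_j)+\omega\cdot v+2,$$
and therefore
$$H(w')\ge H(w)+\omega\cdot(w'-w)-3\quad\text{for all }w'.\tag{9}$$
Since $z_j\in\Gamma$ and $G$ is convex, $H(z_j+se)\ge H(z_j)-O(1)$ for bounded $s$. So for $|s|\le4\sqrt d$,
$$H(w+se)\ge2H(z_j+se/2)-H(z_j-v)\ge H(w)-O(1).\tag{10}$$

*The volume.* Write $w=(x,t)$ and $\omega=(\xi,\zeta)$ in orthonormal coordinates whose last axis is $e$. First fix $x,\xi$ and $\zeta$, and consider two points of $\mathcal{U}$ that differ only in their coordinates $t$ and $t'$. By (10), $|H(x,t)-H(x,t')|=O(1)$. Then (9) gives $|\zeta|\,|t-t'|=O(1)$. So the possible values of $t$ lie in an interval of length $O(\min(1,1/|\zeta|))$.

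Now fix only $\zeta$. Adding the inequalities (9) for two points of $\mathcal{U}$ gives $(\xi-\xi')\cdot(x-x')\ge-6$. If $\xi+bx=\xi'+bx'$, it follows that $\|x-x'\|^2\le6/b$. The map $(x,\xi)\mapsto(x,\xi+bx)$ preserves volume, and $\xi+bx$ lies in a ball of radius $O(b)$. So the possible pairs $(x,\xi)$ have volume $O(b^\delta\cdot b^{-\delta/2})$.

Finally, $\zeta$ ranges over an interval of length $O(b)$, on which the integral of $\min(1,1/|\zeta|)$ is $O(\log b)$. $\square$

### 4.2 Sampling the terms

A *reduced sum of size $m$* is an affine function plus a non-negative combination of at most $m$ terms of the family.

**Lemma 11** *Let $B$ be a box with $6B\subset Q_6$, let $\Phi'$ be a reduced sum of size $m$, and let $\tau=\operatorname{bend}(\Phi',B)$. Let $\theta,\pi\in(0,1/2]$. We can compute a reduced sum $\Phi''$ of size*
$$m'=O\Bigl(\bigl(\theta^{-2}\log\tfrac1{\theta\pi}\bigr)^{\delta/(\delta+2)}\Bigr)$$
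*with $\operatorname{bend}(\Phi'',B)=\tau$, such that $|\Phi''-\Phi'|\le\theta\tau$ on $3B$ with probability at least $1-\pi$. The running time is $O((m+m')\log(m+m'))$.*

**Proof:** We change coordinates so that $B=Q_1$. Consider a term $\phi=\max(\alpha,\alpha')$, where $\alpha(0)\ge\alpha'(0)$. Let $\ell$ be the tangent to $\alpha$ at 0, and let $s=2^d\operatorname{bend}(\phi,B)$. By (7),
$$0\le\alpha-\ell\le\phi-\ell\le s\quad\text{on }Q_6.$$
If $s=0$, we replace $\phi$ by $\ell$. Otherwise, let $\bar\phi=(\phi-\ell)/s$. This function is convex, has bend $2^{-d}$, and takes values in $[0,1]$ on $Q_6$. Hence it is 1-Lipschitz on $Q_3$.

We associate with $\bar\phi$ a pair of polynomials, its *signature*.

- If $(\alpha'-\ell)(0)\le-s$, then by convexity $\alpha'\le\ell\le\alpha$ on $Q_3$. The signature is $(\alpha-\ell,\alpha-\ell)/s$.
- Otherwise, convexity gives $-3s\le\alpha'-\ell\le s$ on $Q_6$. The signature is $(\alpha-\ell,\alpha'-\ell)/s$.

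In both cases, $\bar\phi$ is the maximum of the two polynomials on $Q_3$. These polynomials are bounded on $Q_6$, so their coefficients are $O(1)$.

We group the terms by the cell that contains their signature, in a grid of side $\rho$ in coefficient space. Only $O(1/\rho)$ grid hyperplanes are relevant. The signature is a semialgebraic function of the $\delta$ parameters, of constant description complexity. So by Theorem 2, there are $O(\rho^{-\delta})$ groups. Two functions $\bar\phi$ in the same group differ by $O(\rho)$ on $Q_3$.

On $Q_6$, the function $\Phi'$ is now an affine function plus $\sum_i\mu_i\bar\phi_i$, with total mass $\mu=\sum_i\mu_i=2^d\tau$. We keep the affine function. From a group of mass $\mu'$, we draw $r=\lceil\rho^{-\delta}\mu'/\mu\rceil$ terms independently, with probabilities proportional to their masses, and we give each of them the mass $\mu'/r\le\mu\rho^\delta$. This defines $\Phi''$. It has size $O(\rho^{-\delta})$, and it has the same total mass, and hence the same bend, as $\Phi'$.

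At a fixed point of $Q_3$, the expectation of $\Phi''$ is $\Phi'$. The squared ranges of the draws add up to $O(\mu^2\rho^{\delta+2})$. We apply Hoeffding's inequality at the points of a sufficiently fine grid of size $O(\theta^{-d})$, and the Lipschitz bound elsewhere. With probability at least $1-\pi$, the error on $Q_3$ is at most
$$\theta\tau/2+O\Bigl(\tau\rho^{1+\delta/2}\sqrt{\log\tfrac1{\theta\pi}}\Bigr).$$
We choose $\rho$ so that this bound is $\theta\tau$. Grouping and sampling are done by sorting and binary search. $\square$

### 4.3 Proof of Theorem 9

Let $q$ be a large constant. Let $\tau_0=\max(1,\operatorname{bend}(\Phi,Q_1))$ and $\tau_j=\tau_0q^{-j}$. Let $J$ be the last index with $\tau_J\ge\varepsilon$. We build a tree with levels $0,\dots,J$. A node at level $j$ holds a box $B$ and a reduced sum $\Phi_B$ with $\operatorname{bend}(\Phi_B,B)\le\tau_j$. The root holds $Q_1$ and $\Phi$.

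**Constructing the children.** Consider a node at level $j<J$. We change coordinates so that $B=Q_1$, and we let $e$ be the unit vector that now represents the vertical direction. Let $G=\Phi_B/\tau_{j+1}$, and let $\ell$ support $G$ at 0. By (7), the subgradients of $G-\ell$ on $Q_3$ have norm at most $b=2^dq$.

Let $\bar G$ be the maximum of supporting affine functions of $G$ at the points of a grid in $Q_3$ with covering radius $1/(4b)$. Then $G-\frac12\le\bar G\le G$ on $Q_3$, and $\bar G-\ell$ is $b$-Lipschitz on $\mathbb{R}^d$. The children of the node are the boxes $B'$ that Lemma 10 gives for $\bar G$ and $e$. For $q$ large enough, there are at most $q^{(\delta+\eta)/2}$ of them. Since $\bar G$ has $O(1)$ pieces, the requirements on these boxes form a first-order formula of constant size. So we can find them in constant time.

Each child satisfies $6B'\subset3B$ and $\operatorname{bend}(G,B')\le1$, that is, $\operatorname{bend}(\Phi_B,B')\le\tau_{j+1}$. We obtain $\Phi_{B'}$ from $\Phi_B$ by Lemma 11, with $\theta=\varepsilon/(2J\tau_{j+1})$. We take $\pi$ to be a sufficiently high constant power of $\varepsilon$.

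The set $Z$ consists of the vertices of the boxes $B$ at level $J$, and the estimates are the values of $\Phi_B$.

**Correctness.** With probability at least $1/2$, all the applications of Lemma 11 succeed. Then $|\Phi_B-\Phi|\le\varepsilon$ on $3B$ at every node, which proves (a).

Let $z^*$ be as in (b), and suppose that it lies in a box $B$ at level $j<J$. For $|s|\le1$,
$$\bar G(z^*+se)\ge\bar G(z^*)-\frac{3\varepsilon}{\tau_{j+1}}-\frac12\ge\bar G(z^*)-4.$$
So $z^*\in\Gamma$, and it lies in a child of $B$. By induction, it lies in a box at level $J$. By (7), $\Phi$ is within $O(\varepsilon)$ of an affine function $\ell$ on this box. The concave function $\ell-\Psi$ attains its minimum over the box at a vertex, which proves (b).

**Running time.** Level $j$ has $O(\tau_j^{-(\delta+\eta)/2})$ nodes. For $j\ge1$, each of their reduced sums has size $(\tau_j/\varepsilon)^{2\delta/(\delta+2)}$, up to factors polylogarithmic in $1/\varepsilon$. Since $\delta\ge2$, we have $2\delta/(\delta+2)\le\delta/2$. So each level has total size $\varepsilon^{-(\delta+\eta)/2}$, up to the same factors. The work at a node is near-linear in the sizes of its own sum and those of its children, and there are $O(\log(1/\varepsilon))$ levels. $\square$

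## 5 Application to $L_1$ sphere fitting

We now show that the exponent $\delta/2$ in Theorem 5 cannot be raised.

**Theorem 12** *Let $\delta\ge2$ and $\eta>0$ be constants. Given $\varepsilon\in(0,1)$ and $n$ points in $\mathbb{R}^\delta$, a randomized real-RAM algorithm finds, with probability at least $2/3$, a possibly degenerate sphere of cost at most $(1+\varepsilon)f^*$ in time $O((n+\varepsilon^{-\delta/2})^{1+\eta})$.*

We may assume that $\varepsilon$ is smaller than a suitable constant. It suffices to reach the cost $(1+O(\varepsilon))f^*$ with probability $1/8$, since we can rescale $\varepsilon$ and repeat. We have $f^*=0$ exactly when the vectors $(\|p\|^2,p,1)$ lie in a common linear hyperplane. Linear algebra solves this case in $O(n)$ time, so we assume that $f^*>0$.

### 5.1 Localizing the optimal sphere

We pick a random input point as the origin, and we scale so that $\max_{p\in\Pi}\|p\|=1$. For a vector $u\ne0$ and reals $a$ and $y$, let
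$$g_p=\frac{a\|p\|^2-2p\cdot u}{\|ap-u\|+\|u\|},\qquad F=\sum_{p\in\Pi}|g_p-y|.$$
When $a>0$, we have $g_p=\|p-c\|-\|c\|$ with $c=u/a$. When $a<0$, the sign is reversed. When $a=0$, it is the signed distance to a hyperplane through the origin. So $F$ is the cost of a sphere or a hyperplane, unless the radius $\|c\|\pm y$ is negative, in which case it exceeds the cost of the point $c$. Thus $F\ge f^*$, and we can always find a sphere of cost at most $F$.

Represent an optimal sphere by $(u^*,a^*,y^*)$ with $a^*\ge0$. Fewer than $n/4$ points are farther than $4f^*/n$ from it. If it is not a hyperplane, at least half of the points lie inside it or on it, as otherwise a larger radius would be better. So with probability at least $1/4$,
$$|y^*|\le4f^*/n,\qquad\text{and}\qquad y^*\ge0\ \text{ if }a^*>0.\tag{11}$$
We assume that (11) holds. Then $\sum_p|g_p|\le5f^*$ at $(u^*,a^*)$.

Suppose first that the optimal center has norm at most $\varepsilon/n$. Then $g_p\ge1/2$ for the point of norm 1, so $f^*\ge1/10$. Moving the center to the origin costs at most $\varepsilon\le10\varepsilon f^*$. We handle this case by trying the sphere centered at the origin whose radius is the median of the norms.

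For the other cases, let $k$ be a large constant, and let $\gamma=\varepsilon^{1/k}$. A *chart* is an affine map from $w\in\mathbb{R}^\delta$ to $(u,a)$, of one of two kinds.

- A *near chart* has $u=c_0/\|c_0\|+\gamma w$ and $a=1/\|c_0\|$, for some point $c_0\ne0$. The corresponding center is $c=c_0+\gamma\|c_0\|w$.
- A *far chart* has $u=e_1+\gamma\sum_{j\ge2}w_je_j$ and $a=\gamma w_1$, for some orthonormal basis $e_1,\dots,e_\delta$.

With $w\in[-1,1]^\delta$, we need $O(\gamma^{-\delta}\log(n/\varepsilon))$ near charts to cover the centers with $\varepsilon/n\le\|c\|\le2/\gamma$. Since $g_p$ is invariant under positive scaling of $(u,a)$, another $O(\gamma^{1-\delta})$ far charts cover all more distant centers and all hyperplanes. We compute one candidate sphere in each chart, and we return the cheapest candidate.

### 5.2 Solving the problem in one chart

**Normalization.** Let $D_p(w)$ be the denominator of $g_p$. We write $g_p=L_pW_p$, where $W_p(w)=D_p(0)/D_p(w)$ and $L_p$ is affine. The vectors $u$ and $ap-u$ differ from their values at $w=0$ by at most $2\gamma\|w\|$, and $D_p(0)\ge1$. We will only use points with $\|w\|=O(1)$, and for these $1/2\le W_p\le2$.

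We apply Lemma 4 to the functions $L_p$. Let $\Lambda$ be the minimum of $\bar L$ over $[-1,1]^\delta$. Since $\sum_p|g_p|\ge f^*$, we have $\Lambda\ge f^*/(2C_0)>0$. In the chart that contains the optimum $w^*$, we also have $\Lambda\le\bar L(w^*)\le10f^*$. So $w^*$ lies in the full-dimensional polytope
$$\{w\in[-1,1]^\delta\mid\bar L(w)\le20C_0\Lambda\},$$
which has constant complexity. Let $v_0,\dots,v_\delta$ be vertices of this polytope that span a simplex of maximum volume. We introduce coordinates $(x,t)$ by
$$w=v_0+\sum_{j=1}^\delta x_j(v_j-v_0),\qquad y=\frac{8C_0\Lambda}{n}\,t.$$
By Cramer's rule and (11), the optimum corresponds to a point $z^*\in Q_1$ in its chart. Let $m_p=\Lambda^{-1}\sum_{j=0}^\delta|L_p(v_j)|$. Then $\sum_pm_p=O(1)$, and the coefficients of $L_p$, as a function of $x$, are $O(\Lambda m_p)$.

**A difference of convex functions.** We call $p$ *deep* if $\|ap-u\|\le1/2$ at $w=0$. This happens only in a near chart, where it means that $\|p-c_0\|\le\|c_0\|/2$. A deep point satisfies $g_p\le-\|c_0\|/4$ on $Q_6$, and therefore
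$$\|c_0\|\le8\Lambda m_p.\tag{12}$$
If $p$ is not deep, the derivatives of $W_p$ of order $j$ are $O(\gamma^j)$. So its Taylor polynomial $\hat W_p$ of degree $k-1$ has bounded coefficients, and $|W_p-\hat W_p|=O(\varepsilon)$ on $Q_6$.

Let $\psi_p=-y/\Lambda$ if $p$ is deep, and $\psi_p=(L_p\hat W_p-y)/\Lambda$ otherwise. For a large constant $C_1$, let
$$\Phi=\sum_{p\in\Pi}\bigl(|\psi_p|+C_1m_p\|x\|^2\bigr),\qquad\Psi=\frac1\Lambda\sum_{p\text{ deep}}g_p+C_1\|x\|^2\sum_{p\in\Pi}m_p.$$
The Hessian of $\psi_p$ involves only $x$, and it has norm $O(m_p)$ on $Q_6$. So the polynomials $\pm\psi_p+C_1m_p\|x\|^2$ are convex there, and each summand of $\Phi$ is a term. These terms belong to a $\delta$-parameter family, the parameter being $p$. Since $0\le\Phi=O(1)$ on $Q_6$, we have $\operatorname{bend}(\Phi,Q_1)=O(1)$.

The function $\Psi$ is convex on $Q_6$ as well. Indeed, in a near chart, $\|p-c\|$ is convex in $x$, and the Hessian of $\|c\|$ has norm $O(\|c_0\|)$. For a deep point, this is $O(\Lambda m_p)$ by (12).

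In $\Lambda(\Phi-\Psi)$, a point that is not deep contributes $|g_p-y|+O(\varepsilon\Lambda m_p)$. A deep point contributes $|y|-g_p$, which is at least $|g_p-y|$, with equality when $y\ge0$. Using (11), we obtain
$$\Lambda(\Phi-\Psi)\ge F-O(\varepsilon\Lambda)\ \text{ on }Q_6,\qquad\Lambda(\Phi-\Psi)(z^*)\le f^*+O(\varepsilon\Lambda).\tag{13}$$
As $F\ge f^*$ and $\Psi$ does not depend on $t$, the point $z^*$ minimizes $\Phi$ on its vertical line in $Q_6$, up to $O(\varepsilon)$.

We apply Theorem 9 with a suitable constant multiple of $\varepsilon$. We estimate $\Psi$ within $O(\varepsilon)$ at each point of $Z$, as explained below, and we choose the point with the smallest estimate of $\Phi-\Psi$. In the chart that contains the optimum, (13) shows that, with probability at least $1/2$, this point has
$$F\le f^*+O(\varepsilon\Lambda)=(1+O(\varepsilon))f^*.$$

**Estimating $\Psi$.** By (12), it suffices to estimate $\sum_{p\text{ deep}}\|p-c\|$ with an error of $O(\varepsilon\|c_0\|)$ per point. We use a standard multipole expansion [9]. We build a quadtree of depth $\lceil\log_2(1/\varepsilon)\rceil$ on a cube of side $\|c_0\|$ that contains the deep points. Each non-empty cell stores the moments of its points of degree less than $k$. This takes $O(n\log(1/\varepsilon))$ time.

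A query $c$ descends from the root, and stops at each cell whose diameter is at most $\gamma$ times its distance to $c$. There, we use the moments to sum the Taylor polynomial of $p\mapsto\|p-c\|$ of degree $k-1$, which has relative error $O(\gamma^k)=O(\varepsilon)$. At any other leaf that the query reaches, we move the points to the center of the cell. The query visits $O(\gamma^{-\delta})$ cells per level.

**Running time.** For any constant $\eta'>0$, the total time over all charts is
$$O\Bigl(\gamma^{-\delta}\log\tfrac n\varepsilon\cdot\bigl(n\log\tfrac n\varepsilon+\varepsilon^{-\delta/2-\eta'}\gamma^{-\delta}\log\tfrac1\varepsilon\bigr)\Bigr).$$
Since $\gamma^{-\delta}=\varepsilon^{-\delta/k}$, it is $O((n+\varepsilon^{-\delta/2})^{1+\eta})$ when $k$ is large enough and $\eta'$ is small enough. This completes the proof of Theorem 12. $\square$

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2012.

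[2] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[3] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[5] U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 10, 1993.

[6] J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel Journal of Mathematics*, 64, 1988.

[7] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *Proc. Computational Complexity Conference*, 2018.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

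[9] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[10] S. Har-Peled. How to get close to the median shape. *Computational Geometry: Theory and Applications*, 36, 2007.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[15] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. ACM Symposium on Theory of Computing*, 1973.

[16] A. Vigneron. Geometric optimization and sums of algebraic functions. Manuscript, 2011. Preliminary version in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2010.
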